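# On Individually Fair Clustering Below Factor Three: Population Slack and Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is $\alpha$-fair if every point has a center within $\alpha$ times the radius of its $n/k$ nearest points. In general metrics, the best known fairness guarantee compatible with a constant approximation of the $\alpha$-fair $k$-median or $k$-means cost is $3\alpha$. Coresets for this problem allow a small *population slack*: they measure the output against neighborhoods of $(1+\eta)n/k$ points. We show that this slack lowers the attainable factor to $2\alpha$. For every metric and fixed $\alpha>1$, $\eta\in(0,1]$ and $p\ge1$, we give a randomized $\tilde O(nk)$ time algorithm with factor $2\alpha$ on the enlarged neighborhoods and constant approximation of the $\ell_p$ cost. For $\alpha=1$ the factor is $2+\epsilon$. Every factor below $2\alpha$ is NP-hard, and under the Exponential Time Hypothesis the slack is necessary when $\alpha<2$. In Euclidean space of any dimension, with a finite set of candidate centers, we obtain factor $(1+\sqrt3+\epsilon)\alpha$ and constant cost ratio in polynomial time, without slack.

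## 1 INTRODUCTION

When $k$ facilities serve $n$ people, each person may reasonably ask for a facility that is not much farther away than their $n/k$ nearest neighbors. Jung et al. (2019) showed that all these requests can be met within a factor 2, and that no smaller factor is always possible. Their solution ignores the clustering cost. Later work asks how much fairness must be given up to approximate the cost as well, and how fast this can be done.

Relative to the best $\alpha$-fair solution, the best known factor in general metrics is $3\alpha$, obtained by linear programming (Vakilian and Yalçıner, 2022). The fast local search of Bateni et al. (2024) gives $6\alpha$. The coresets of Chhaya et al. (2022) also make the problem scalable. They turn a factor $\beta$ on the coreset into $2\beta+1$ on the data, and they enlarge each neighborhood from $n/k$ to $(1+\eta)n/k$ points.

In that work the enlargement is a sampling error. We show that an algorithm can exploit it to get a factor that is otherwise intractable.

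The main difficulty is that factor 2 comes from opening specific points chosen by a greedy rule. Those points may be poor centers for the cost. Factor 3 comes from letting each center move inside a ball, and this freedom is what cost approximations use. We keep the greedy points fixed, and show that room can be made for them within the budget of $k$ centers. Our contributions are the following.

1. **Factor $2\alpha$ with slack.** In any metric and for $\alpha>1$, we find in randomized time $\tilde O(nk/\eta^2)$ at most $k$ centers that serve every point within $2\alpha$ times the radius of its $(1+\eta)n/k$ nearest points. The cost is within a constant of the $\alpha$-fair optimum, where the constant depends only on $\alpha,\eta,p$ (Theorem 3). For $\alpha=1$ the factor is $2+\epsilon$, and the constant also depends on $\epsilon$.

2. **A factor below 3 in Euclidean space.** With exact radii and a finite candidate set, we obtain factor $(1+\sqrt3+\epsilon)\alpha$ and cost ratio $O(1/\epsilon)$ in polynomial time, in any dimension (Theorem 8).

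3. **Lower bounds in general metrics.** A factor below $2\alpha$ is NP-hard even with slack (Theorem 11). Without slack, the Exponential Time Hypothesis (ETH) rules out a factor below $\alpha+2$ at constant cost ratio (Theorem 12). So at $\alpha=1$, the first result needs its slack and the second does not extend to all metrics.

The first result rests on two observations. Single-swap local search competes even with a larger solution, because centers far from the current solution need only be counted as one half. And with population slack, an optimal center that is alone in a greedy ball can be deleted at a cost the optimum already pays. Our cost constants are large, and we have not optimized them.

## 2 RELATED WORK AND NOTATION

Mahabadi and Vakilian (2020) gave the first bicriteria approximation, with factor $7\alpha$. Chakrabarty and Negahbani (2021) improved the cost ratio at factor $8\alpha$. Vakilian and Yalçıner (2022) reached $3\alpha$, with ratio $7.081+\epsilon$ for $k$-median. Bateni et al. (2024) take the radii as input and run in time $\tilde O(nk^2)$. Even unconstrained metric $k$-median needs $\Omega(nk)$ time (Mettu and Plaxton, 2004). Alamdari and Shmoys (2017) studied the case of one common radius.

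Factor 2 is known for the $k$-center objective (see Ebbens et al., 2025). Dabas et al. (2026) prove that 3 is the threshold for individually fair facility location. They also refute the subroutine behind a claimed factor 2 for $k$-median, and they report a factor $2+\epsilon$ of Wu, Feng and Wang for fixed doubling dimension.

We use several existing ideas. The greedy rule is due to Plesník (1987) and Jung et al. (2019). Chhaya et al. (2022) preserve neighborhood sizes by uniform sampling. Our swap analysis extends those of Arya et al. (2004) and Gupta and Tangwongsan (2008), and random swaps follow Lattanzi and Sohler (2019). Anchor zones, and the rule that matches an optimal center inside its zone, come from Bateni et al. (2024). The Euclidean result combines the edge cover reduction of Nagarajan et al. (2020) and Lee et al. (2021), which has no connection cost, with the filtering and pairing of Charikar et al. (2002) and Charikar and Li (2012).

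**General Notation and Background:** $P$ is a multiset of $n\ge k$ points in a metric space $(X,d)$. The closed ball is $B(x,r)$, and $d(x,\emptyset)=\infty$. For $0<t\le n$, let $r_t(x)$ be the least $r$ for which $B(x,r)$ contains at least $t$ points of $P$. So fewer than $t$ points are at distance less than $r_t(x)$ from $x$. For fixed $p\ge1$,
$$\operatorname{cost}(S)=\Big(\sum_{x\in P}d(x,S)^p\Big)^{1/p}.$$
The case $p=1$ is $k$-median, and $p=2$ is the square root of the $k$-means cost.

A set $S$ is *$\alpha$-fair* if $|S|\le k$ and $d(x,S)\le\alpha r_{n/k}(x)$ for all $x\in P$. The least cost of such a set is $\mathrm{OPT}_\alpha$. Distances are evaluated exactly in unit time. Nonzero distances in $P$ lie in $[1,\Delta]$, and $\tilde O$ hides polylogarithmic factors in $n$ and $\Delta$. Proofs are deferred to the appendix.

## 3 INDIVIDUALLY FAIR CLUSTERING WITH POPULATION SLACK

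Fix $\alpha>1$, $\eta\in(0,1]$ and a population $q$ with $n/(2k)\le q\le n/(1+\eta)$. The main case is $q=n/k$. A *benchmark* is a set $O\subseteq X$ with $|O|\le k$ and $d(x,O)\le\alpha r_q(x)$ for all $x\in P$. Its centers need not be data points.

### 3.1 A Summary of the Data

We optimize the cost on $O(k)$ weighted points, and return to the full data $O(\log k)$ times to enforce fairness. Put $\delta=1/(800p\alpha)$.

**Definition 1.** *A summary of $P$ has three parts.*

1. *Two 1-Lipschitz functions $\sigma,\rho:X\to[0,\infty)$ that satisfy, on $P$,*
$$r_q\le\sigma\le r_{(1+\eta/3)q},\qquad r_{(1+2\eta/3)q}\le\rho\le r_{(1+\eta)q}.$$
*A point $x\in P$ is called dense if $\sigma(x)\le\delta\rho(x)$.*

2. *A set $F$ of at most $k$ dense points, the anchors, whose zones $Z_f=B(f,\rho(f)/16)$ are pairwise disjoint. Every dense $x$ has an anchor $f$ with $\rho(f)\le\rho(x)$ and $d(x,f)\le\rho(x)/8$.*

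3. *A set $A$ with $F\subseteq A\subseteq P$ and $|A|\le3k$, such that $\operatorname{cost}(A)\le c_0\operatorname{cost}(O)$ whenever $|O|\le k$. Here $c_0$ is an absolute constant. Each point of $P$ is assigned to a nearest point of $A$, and $w(a)$ counts the points assigned to $a$.*

**Lemma 2.** *If a benchmark exists or $q\ge n/k$, a summary can be built in time $\tilde O(nk/\eta^2)$ with probability at least $1-1/(2n)$. The values of $\rho$ on $P$ are distances between points of $P$.*

A fair solution serves $x$ within $2\alpha\rho(x)$ in any case, so we may truncate distances. Define
$$\tau(x)=\rho(x)/8,\qquad g_T(x)=\min\{d(x,T),\tau(x)\},\qquad \Phi(T)=\Big(\sum_{a\in A}w(a)g_T(a)^p\Big)^{1/p}.$$

### 3.2 Clustering Algorithm

A list $T$ of points of $A$, with repetitions allowed, is *admissible* if it meets every zone. For $u\in A$, let $\operatorname{gain}(u)$ be the largest decrease of $\Phi(T)^p$ obtained by replacing one entry with $u$ while staying admissible. The gain is zero if no decrease is possible. An admissible list is *stable* if
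$$\sum_{u\in A}\operatorname{gain}(u)\le\Phi(T)^p/4.$$

> **In:** $P$ and the parameters $k,p,\alpha,\eta,q$
>
> **Out:** At most $k$ centers
>
> 1. Build a summary.
> 2. To *try* a length $j$, compute a stable list $T_j$ of length $j$ and set $C_j=\emptyset$. Scan $P$ in nondecreasing order of $\rho$, adding $x$ to $C_j$ if $d(x,T_j\cup C_j)>2\alpha\rho(x)$. The length *fails* as soon as $j+|C_j|>k$. Otherwise it *succeeds*.
> 3. Try $|F|$, which succeeds, and $k+1$, which fails. Bisect between them to find a successful $j$ for which $j+1$ fails.
> 4. Return $T_j\cup C_j$.

Algorithm 1: Local Search with Greedy Completion

The bisection keeps one successful and one failing endpoint, so it needs no monotonicity.

#### 3.2.1 Analysis of Algorithm

**Theorem 3.** *Let $\alpha>1$, $\eta\in(0,1]$ and $n/(2k)\le q\le n/(1+\eta)$, and suppose a benchmark $O$ exists. With probability at least $1-1/n$, Algorithm 1 runs in time $\tilde O(nk/\eta^2)$ and returns $S\subseteq P$ with $|S|\le k$ such that*

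1. *$d(x,S)\le2\alpha\,r_{(1+\eta)q}(x)$ for every $x\in P$;*
2. *$\operatorname{cost}(S)\le\Gamma\operatorname{cost}(O)$, where $\Gamma=O\big(\alpha p^2\eta^{-1/p}\big(p\alpha+\tfrac1{\alpha-1}\big)\big)$.*

*If $q\ge n/k$, the time, size and fairness guarantees hold even when no benchmark exists.*

Three lemmas go into the proof. The first finds stable lists.

**Lemma 4.** *For $|F|\le j\le k+1$, a stable list of length $j$ can be found in time $\tilde O(k^2)$, with any prescribed inverse polynomial failure probability.*

Call a point $o$ *remote* from $T$ if $d(o,T)>\tau(o)$. For $Q\subseteq A$, let $\operatorname{size}_T(Q)$ count each remote point of $Q$ as $1/2$ and each other point as 1. Call $Q$ *anchored* if for every anchor $f$ it contains a point $o_f$ with $d(f,o_f)\le\rho(f)/(400p)$.

**Lemma 5.** *Let $T$ be a stable list of length $j$, and let $Q\subseteq A$ be anchored with $\operatorname{size}_T(Q)\le j$. Then $\Phi(T)\le20p\,\Phi(Q)$.*

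**Lemma 6.** *Let $T$ be admissible, and let $C$ be the points added by the scan in step 2, possibly stopped early. For every benchmark $O$ there is an anchored $Q\subseteq A$ with*
$$\operatorname{size}_T(Q)\le k-|C|,\qquad \Phi(Q)\le2(1+K+c_0)\operatorname{cost}(O),$$
*where $K=O\big(\eta^{-1/p}\big(p\alpha+\tfrac1{\alpha-1}\big)\big)$.*

Lemma 6 says that each greedy center saves one unit in the size of the benchmark. If its ball holds several benchmark centers, they are all remote and count half. If the ball holds only one, we delete that center and charge $\eta q/3$ points of the ball. A failing list is therefore long enough for Lemma 5 to apply, with one entry to spare.

**Corollary 7.** *Let $k\ge2$ and $\epsilon,\eta\in(0,1]$. Each of the following can be computed with the time and probability of Theorem 3.*

1. *If a 1-fair set exists: at most $k$ centers with $d(x,S)\le(2+\epsilon)r_{(1+\eta)n/k}(x)$ for all $x\in P$, and cost $O(p^2\eta^{-1/p}(p+1/\epsilon))\,\mathrm{OPT}_1$.*
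2. *If $\alpha>1$ and $O$ is a benchmark for $q=n/((1+\eta)k)$: a $2\alpha$-fair set, for the exact radii $r_{n/k}$, of cost at most $\Gamma\operatorname{cost}(O)$.*

Both parts are instances of Theorem 3, the first with $\alpha=1+\epsilon/2$. The second shows that the slack can be placed entirely on the benchmark.

## 4 EXACT RADII IN EUCLIDEAN SPACE

Now let $P$ and a finite candidate set $Y$ lie in a Euclidean space of any dimension. Each $x\in P$ has a radius $R(x)\ge0$. A set $O\subseteq Y$ is *feasible* if $|O|\le k$ and $d(x,O)\le R(x)$ for all $x\in P$. Individually fair clustering with centers among the data is the case $Y=P$ and $R=\alpha r_{n/k}$.

Replacing $R(x)$ by $\min_{x'\in P}(R(x')+d(x,x'))$ increases no radius and preserves the feasible sets. We therefore assume that $R$ is 1-Lipschitz.

We use multigraphs whose edges have zero, one or two endpoints. For such a graph $G$ on a vertex set $V$, let $\mathcal P_k(G)$ be the set of edge vectors $y$ with
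$$0\le y\le1,\qquad\sum_ey_e\le k,\qquad\sum_{e\text{ meets }W}y_e\ge\lceil|W|/2\rceil\quad\text{for all }W\subseteq V.$$

### 4.1 Rounding Algorithm and Analysis

> **In:** $P,Y,R,k,p$ and $\epsilon\in(0,1]$
>
> **Out:** At most $k$ centers from $Y$
>
> 1. Scan $P$ in nondecreasing order of $R$. Add $x$ to $V$ if $d(x,V)>\sqrt3(1+\epsilon)R(x)$.
> 2. Form $G$ on $V$ with one edge for each $u\in Y$. Its endpoints are $N(u)=\{c\in V:d(u,c)\le R(c)\}$.
> 3. Minimize $\sum_{x,u}d(x,u)^pz_{xu}$ subject to $y\in\mathcal P_k(G)$, $0\le z_{xu}\le y_u$, and $\sum_uz_{xu}=1$ for every $x\in P$.
> 4. Return the set given by Lemma 10.

Algorithm 2: Edge Cover Rounding

**Theorem 8.** *If a feasible set $O$ exists, Algorithm 2 returns in polynomial time a set $S\subseteq Y$ with $|S|\le k$,*
$$d(x,S)\le(1+\sqrt3)(1+\epsilon)R(x)\ \text{ for all }x\in P,\qquad\operatorname{cost}(S)\le(9+108/\epsilon)\operatorname{cost}(O).$$

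Up to $\epsilon$, this is the radius factor that Lee et al. (2021) obtain with no cost objective. Say that a point $u$ *reaches* $c\in V$ if $d(u,c)\le(1+\epsilon)R(c)$. The first lemma is theirs, applied to the enlarged radii.

**Lemma 9.** *No point reaches three members of $V$. If every member of $V$ is reached by a point of $S$, then $d(x,S)\le(1+\sqrt3)(1+\epsilon)R(x)$ for all $x\in P$.*

**Lemma 10.** *Given a solution of the linear program of value $L^p$, one can find in polynomial time $S\subseteq Y$ that reaches every member of $V$, with $|S|\le k$ and $\operatorname{cost}(S)\le(9+108/\epsilon)L$.*

The idea behind Lemma 10 is a separation of scales. Decisions at scales below $\epsilon R$ hardly affect which members of $V$ are reached. At larger scales, the radius guarantee already bounds the cost. The connection cost can then be replaced by a linear function on edge covers.

## 5 LOWER BOUNDS

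Both bounds concern general finite metrics with $X=P$, on instances that admit an $\alpha$-fair set. The first shows that the factor in Theorem 3 is optimal.

**Theorem 11.** *Fix $\alpha,p,c\ge1$ and $\beta<2\alpha$. It is NP-hard to find at most $k$ centers with $d(x,S)\le\beta r_{2n/k}(x)$ for all $x\in P$ and $\operatorname{cost}(S)\le n^c\,\mathrm{OPT}_\alpha$. A randomized polynomial time algorithm for this task would imply $\mathrm{NP}=\mathrm{RP}$.*

The second shows that the slack cannot be removed when $\alpha<2$.

**Theorem 12.** *Fix $\alpha,p,c\ge1$ and $\beta<\alpha+2$. Under ETH, no deterministic polynomial time algorithm finds a $\beta$-fair set of cost at most $c\,\mathrm{OPT}_\alpha$.*

## 6 CONCLUSION

With any fixed population slack $\eta\in(0,1]$, the threshold for constant-factor approximation of $\alpha$-fair clustering in general metrics is $2\alpha$, unless $\mathrm{NP}=\mathrm{RP}$. It is attained in time $\tilde O(nk)$ for $\alpha>1$, and approached within any $\epsilon$ for $\alpha=1$. Euclidean geometry gives a second way below factor three, with exact radii. We do not determine the optimal Euclidean factor, and reducing our cost constants is a natural next step.

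# Supplementary Material

## A APPENDIX

Besides Chernoff bounds and the ellipsoid method, we use three published results.

**Theorem 13** (Wei, 2016). *In any metric, draw one point of $P$ uniformly and then $2k-1$ more, each with probability proportional to the $p$-th power of its distance from those already drawn. The expected value of $\operatorname{cost}^p$ of the resulting set is at most $2^{O(p)}$ times its minimum over $k$ centers.*

**Theorem 14** (Edmonds and Johnson; see Schrijver, 2003, Chapter 27). *The convex hull of the edge covers of a loopless multigraph is given by $0\le y\le1$ and $\sum_{e\text{ meets }W}y_e\ge\lceil|W|/2\rceil$ for all vertex sets $W$. These constraints can be separated in polynomial time.*

**Theorem 15** (Manurangsi, 2017). *Under ETH, for some constant $c_1>0$, no polynomial time algorithm given an $N$-vertex graph and an integer $\kappa$ distinguishes the following cases: the graph has a $\kappa$-clique, or every $\kappa$ vertices span at most $N^{-1/(\log\log N)^{c_1}}\binom\kappa2$ edges.*

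## B PROOFS FOR CLUSTERING WITH POPULATION SLACK

### B.1 Proof of Lemma 2

*Proof.* Draw $M=\lceil c(n/q)\eta^{-2}\ln n\rceil$ independent uniform points of $P$, for a large constant $c$, and put $\lambda=qM/n$. Let $\sigma(x)$ and $\rho(x)$ be the distances from $x$ to its $\lceil(1+\eta/6)\lambda\rceil$-th and $\lceil(1+5\eta/6)\lambda\rceil$-th nearest samples. Order statistics of 1-Lipschitz functions are 1-Lipschitz. Computing them on $P$ takes $O(nM)$ time.

Fix $x\in P$ and $\theta\in\{1,1+\eta/3,1+2\eta/3,1+\eta\}$. The closed ball of radius $r_{\theta q}(x)$ has at least $\theta q$ points, and the open ball has fewer. By Chernoff bounds, the closed ball receives at least $(\theta-\eta/6)\lambda$ samples and the open ball fewer than $(\theta+\eta/6)\lambda$, except with probability $n^{-\Omega(c)}$. A union bound gives part 1 of Definition 1.

Scan the dense points in nondecreasing order of $\rho$, adding $x$ to $F$ if $d(x,F)>\rho(x)/8$. This gives disjoint zones and the covering property. Each zone contains $B(f,\alpha\sigma(f))$, so it holds at least $q$ data points and a center of every benchmark. Hence $|F|\le k$, and the scan takes $\tilde O(nk)$ time.

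Finally, take the best of $O(\log n)$ runs of Theorem 13 and add $F$. Markov's inequality gives part 3. Allowing the comparison centers to lie outside $P$ loses only a factor 2. □

### B.2 Basic Properties

Let $T$ be admissible, and let $C$ be the points added by the scan. For $c\in C$ put $D_c=B(c,\alpha\rho(c))$.

**(a)** *Every dense $x$ has $d(x,T)\le3\rho(x)/16$.* Go from $x$ to its anchor, and then to an entry of $T$ in that zone.

**(b)** *A point $o$ with $d(f,o)\le\rho(f)/400$ for some anchor $f$ is not remote.* Indeed, $d(o,T)\le(\frac1{16}+\frac1{400})\rho(f)\le\frac18\cdot\frac{399}{400}\rho(f)\le\tau(o)$.

**(c)** *The balls $D_c$ are pairwise disjoint, and every $y\in D_c$ has $d(y,T)>\rho(y)/2$.* If $c'$ is added after $c$, then $d(c,c')>2\alpha\rho(c')\ge\alpha\rho(c)+\alpha\rho(c')$. Also $d(y,T)>\alpha\rho(c)$, while $\rho(y)\le(1+\alpha)\rho(c)\le2\alpha\rho(c)$.

**(d)** *The balls $D_c$ avoid all zones.* A point $y\in Z_f$ has $d(y,T)\le\rho(f)/8\le2\rho(y)/15$. Now use (c).

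**(e)** *If $o$ is remote, then $\tau(a)\le g_T(a)+2d(a,o)$ for every $a$.* The functions $\tau$ and $g_T$ are 1-Lipschitz and agree at $o$.

**(f)** *Put $\Psi(S)=(\sum_{x\in P}g_S(x)^p)^{1/p}$. Then $|\Psi(S)-\Phi(S)|\le\operatorname{cost}(A)$ for every $S\subseteq X$.* This is Minkowski's inequality, since $g_S$ is 1-Lipschitz.

### B.3 Proof of Lemma 4

*Proof.* Start from $F$, padded arbitrarily to length $j$. In each step, pick $u\in A$ uniformly and make its best swap if $\operatorname{gain}(u)>0$.

For each $a\in A$, keep the entries of $T$ in a heap ordered by distance from $a$. Also keep the number of entries in each zone. After $u$ is inserted, removing an entry $t$ affects only the points whose nearest entry is $t$. Their new values are determined by $u$ and their second nearest entry. So all swaps for one $u$ can be evaluated, and the best one made, in total time $O(k\log k)$.

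If $\Phi(T)>0$, then $1\le8^p\Phi(T)^p\le n\Delta^p$. Use the potential $1+\ln(8^p\Phi(T)^p)$, set to zero when $\Phi(T)=0$. It lies in $[0,\Lambda]$, where $\Lambda=1+\ln(n\Delta^p)$. A step lowers it by at least $\operatorname{gain}(u)/\Phi(T)^p$. At an unstable list, the expectation of this quantity is at least $1/(4|A|)$.

The expected number of steps made at unstable lists is therefore at most $4|A|\Lambda$. Stop after a uniformly random number of steps in $\{0,\dots,\lceil8|A|\Lambda\rceil-1\}$. The resulting list is stable with probability at least $1/2$. Test stability in time $\tilde O(k^2)$, and repeat up to $O(\log n)$ times. □

### B.4 Proof of Lemma 5

*Proof.* If $Q$ is empty, then $g_T\le\tau=g_Q$ and we are done. So assume that $Q$, and hence $T$, is nonempty. Put $\gamma=1/(10p)$.

*The map.* We map each non-remote $o\in Q$ to an entry $\pi(o)$ of $T$ with
$$d(o,\pi(o))\le(1+\gamma)d(o,T).\tag{1}$$
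Take a nearest entry, with one exception. By (b), each $o_f$ is non-remote. If its chosen nearest entry is outside $Z_f$, use an entry inside $Z_f$ instead. The distance then grows by a factor at most
$$\frac{1/16+1/(400p)}{1/16-1/(400p)}=\frac{25p+1}{25p-1}\le1+\gamma.$$
The points $o_f$ are distinct because the zones are disjoint. So $\pi$ is well defined, and $\pi(o_f)\in Z_f$ for every $f$.

*The swaps.* Suppose $n_1$ points of $Q$ are the only preimage of their entry, $n_2$ points share their entry with another point, and $n_3$ points are remote. The number of entries with no preimage is at least
$$j-n_1-n_2/2\ \ge\ (n_2+n_3)/2,$$
because $j\ge n_1+n_2+n_3/2$. For points of the first kind, put $t(o)=\pi(o)$. Assign to every other $o\in Q$ an entry $t(o)$ with no preimage, using each such entry at most twice.

Let $T^o$ be $T$ with $t(o)$ replaced by $o$. It retains $\pi(o')$ for every non-remote $o'\ne o$. In particular, each zone $Z_f$ either retains $\pi(o_f)$ or receives $o_f$. So $T^o$ is admissible.

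*The change in cost.* Fix $a\in A$, a nearest point $o_a\in Q$ and a nearest entry $t_a$ of $T$. Write $g=g_T(a)$ and $h=g_Q(a)$. Then
$$g_{T^o}(a)\le\begin{cases}h&\text{if }o=o_a,\\ g&\text{if }o\ne o_a\text{ and }t(o)\ne t_a,\\(1+\gamma)g+3h&\text{otherwise.}\end{cases}$$
Only the last case needs proof. It is immediate if $g$ or $h$ equals $\tau(a)$, so assume $g=d(a,T)$ and $h=d(a,o_a)$. If $o_a$ is remote, (e) gives $\tau(a)\le g+2h$. If not, $\pi(o_a)$ is retained, and by (1) its distance from $a$ is at most $h+(1+\gamma)(h+g)$.

For each $a$, the first case occurs once and the last at most twice. Put $G=\Phi(T)$ and $H=\Phi(Q)$. Stability and Minkowski's inequality give
$$-\frac{G^p}4\le\sum_{o\in Q}\big(\Phi(T^o)^p-G^p\big)\le H^p-G^p+2\Big(\big((1+\gamma)G+3H\big)^p-G^p\Big).$$
If $G>20pH$, dividing by $G^p$ yields
$$\frac34\le\frac1{20}+2\Big(\big(1+\tfrac1{4p}\big)^p-1\Big)\le\frac1{20}+2(e^{1/4}-1)<0.62,$$
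a contradiction. □

### B.5 Proof of Lemma 6

*Proof.* Each ball $D_c$ contains a center of $O$, because $r_q(c)\le\rho(c)$. Call that center *lonely* if it is the only center of $O$ in $D_c$. Let $O'$ be $O$ without its lonely centers.

*Step 1: deleting lonely centers is cheap.* Let $o\in D_c$ be lonely. Its deletion can raise the truncated distance only on
$$V_o=\{v\in P:d(v,o)<\tau(v)\}.$$
Suppose $V_o$ is nonempty. For $v\in V_o$, the Lipschitz property gives $8\tau(v)<\rho(o)+\tau(v)$, so $d(v,o)<\tau(v)<\rho(o)/7$.

Let $u$ be a point of $P$ nearest to $o$. Then $d(u,o)<\rho(o)/7$ and $\frac67\rho(o)<\rho(u)<\frac87\rho(o)$. All of $V_o$ is at distance less than $\frac27\rho(o)<\rho(u)$ from $u$. Hence $|V_o|<(1+\eta)q\le2q$, and
$$\sum_{v\in V_o}\tau(v)^p\le2q\,(\rho(o)/7)^p.\tag{2}$$

By (c), $d(u,T)>(\frac12-\frac17)\rho(o)>\frac5{16}\rho(u)$. So $u$ is not dense, by (a), and $\sigma(u)>\frac67\delta\rho(o)$.

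We now use the slack. The ball $B(c,\rho(c))$ holds at least $(1+2\eta/3)q$ data points. Fewer than $(1+\eta/3)q$ data points are at distance less than $\sigma(u)$ from $u$. Thus at least $\eta q/3$ points $v$ of the ball have $d(v,u)\ge\sigma(u)$. By the choice of $u$, each of them satisfies
$$d(v,o)\ge d(v,u)/2\ge\tfrac37\delta\rho(o).$$
Every other center of $O$ is outside $D_c$, so its distance from $v$ exceeds $(\alpha-1)\rho(c)\ge\frac{\alpha-1}{\alpha+1}\rho(o)$. Therefore $d(v,O)\ge\mu\rho(o)$, where
$$\mu=\min\Big\{\frac{3\delta}7,\frac{\alpha-1}{\alpha+1}\Big\}.$$
Put $K=(6/\eta)^{1/p}/(7\mu)$, which has the stated order. With (2) we get
$$\sum_{v\in V_o}\tau(v)^p\le K^p\sum_{v\in P\cap D_c}d(v,O)^p.$$

A point outside all the sets $V_o$ has $g_{O'}(v)\le d(v,O)$, and every point has $g_{O'}(v)\le\tau(v)$. Since the balls $D_c$ are disjoint, $\Psi(O')\le(1+K)\operatorname{cost}(O)$. By (f),
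$$\Phi(O')\le(1+K+c_0)\operatorname{cost}(O).\tag{3}$$

*Step 2: moving to $A$.* Let $\hat o$ be a point of $A$ nearest to $o$, and set
$$Q=\{\hat o:\ o\in O',\ d(o,A)\le\rho(o)/4\}.$$
If $d(o,A)>\rho(o)/4$, then every $a\in A$ has $\tau(a)\le(\rho(o)+d(a,o))/8<d(a,o)$. Omitting such an $o$ does not change $\Phi$. For the remaining centers, $d(a,\hat o)\le2d(a,o)$. So $\Phi(Q)\le2\Phi(O')$, and (3) gives the cost bound.

For an anchor $f$, some $o\in O$ has $d(f,o)\le\alpha\sigma(f)\le\rho(f)/(800p)$. It lies in $Z_f$, so by (d) it is not lonely. Since $f\in A$, we have $d(o,A)\le d(o,f)\le\rho(o)/4$ and $d(f,\hat o)\le\rho(f)/(400p)$. Thus $Q$ is anchored.

*Step 3: counting.* Give weight 0 to the lonely centers, weight $1/2$ to the other centers of $O$ in the balls $D_c$, and weight 1 to the rest. Compared with unit weights, each ball saves at least 1. So the total weight is at most $k-|C|$.

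If a center $o$ of weight $1/2$ contributes $\hat o$ to $Q$, then (c) gives
$$d(\hat o,T)>\rho(o)/4\ge\rho(\hat o)/5\ge\tau(\hat o).$$
So $\hat o$ is remote. Hence $\operatorname{size}_T(Q)\le k-|C|$. □

### B.6 Proof of Theorem 3

*Proof.* Condition on the success of Lemma 2 and of all calls to Lemma 4. Each try takes $\tilde O(k^2+nk)$ time, and there are $O(\log k)$ tries. This proves the time bound.

By (c) and (d), the zones and the balls $D_c$ are pairwise disjoint. Each contains a center of every benchmark and at least $q$ data points. So $|F|+|C_{|F|}|\le k$ if a benchmark exists or $q\ge n/k$, and the length $|F|$ succeeds. The algorithm therefore returns at most $k$ centers. The scan guarantees
$$d(x,S)\le2\alpha\rho(x)\le2\alpha r_{(1+\eta)q}(x).$$

For the cost, let $j$ be the returned length and put $T'=T_{j+1}$. Since $j+1$ fails, $k-|C_{j+1}|\le j$. Lemma 6 gives an anchored $Q$ with $\operatorname{size}_{T'}(Q)\le j$. Lemma 5 then gives $\Phi(T')\le20p\,\Phi(Q)$.

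Let $Q'$ consist of the points of $Q$ that are not remote from $T'$. Then $|Q'|\le j$, and $Q'$ is anchored by (b). By (e), $g_{Q'}\le g_{T'}+2g_Q$ pointwise, so $\Phi(Q')\le22p\,\Phi(Q)$. Applying Lemma 5 to $T_j$ and $Q'$ gives
$$\Phi(T_j)\le440p^2\,\Phi(Q).$$

Finally, $d(x,S)\le\min\{d(x,T_j),2\alpha\rho(x)\}\le16\alpha\,g_{T_j}(x)$. By (f) and Lemma 6,
$$\operatorname{cost}(S)\le16\alpha\big(880p^2(1+K+c_0)+c_0\big)\operatorname{cost}(O).\qquad\square$$

## C PROOFS FOR EUCLIDEAN SPACE

We first record a form of a known integrality property (compare Lee et al., 2021, Theorem 4). We include a proof because we need the upper bounds $y\le1$.

**Lemma 16.** *The polytope $\mathcal P_k(G)$ is integral and has a polynomial time separation oracle.*

*Proof.* Add two vertices $v_0,v_1$ and an edge between them, fixed at value 1. Attach every edge with one endpoint to $v_0$. Let every edge with no endpoint join $v_0$ and $v_1$. The constraints for sets containing $v_0$ or $v_1$ follow from the old constraints and the fixed edge. So without the cardinality constraint, our polytope is a face of the polytope in Theorem 14. This also gives separation.

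It remains to show that adjacent vertices of this face differ in cardinality by at most 1. Then cutting with $\sum_e y_e\le k$ creates no new vertex.

Let $E_1,E_2$ be covers in the face with $|E_1|\ge|E_2|+2$. At each vertex, pair as many ends of edges of $E_1\setminus E_2$ as possible with ends of edges of $E_2\setminus E_1$. This splits the symmetric difference into alternating trails. Some trail $J$ has one more edge from $E_1$ than from $E_2$.

The unpaired ends at a vertex all belong to the same cover. So in $E_1\triangle J$ and $E_2\triangle J$, each degree lies between the degrees in $E_1$ and $E_2$. These two sets are thus covers in the face, with cardinalities strictly between $|E_2|$ and $|E_1|$. Their incidence vectors have the same sum as those of $E_1$ and $E_2$. Hence $E_1$ and $E_2$ are not adjacent. □

### C.1 Proof of Lemma 9

*Proof.* Among any three Euclidean vectors, some two satisfy $\langle a,b\rangle\ge-\|a\|\|b\|/2$. So if $u$ reached three members of $V$, two of them would have
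$$d(c,c')\le\sqrt3(1+\epsilon)\max\{R(c),R(c')\},$$
contrary to step 1. For the second claim, each $x\in P$ has some $c\in V$ with $R(c)\le R(x)$ and $d(x,c)\le\sqrt3(1+\epsilon)R(x)$. Apply the triangle inequality. □

### C.2 Proof of Lemma 10

*Proof.* Put $\xi=\epsilon/18$ and $\lambda(x)=(\sum_uz_{xu}d(x,u)^p)^{1/p}$, so that $\sum_x\lambda(x)^p=L^p$.

*Leaders.* Scan $P$ in nondecreasing order of $\lambda$. Attach $x$ to an existing leader within distance $8\lambda(x)$ if there is one, and otherwise make $x$ a leader. Let $w_\ell$ count the points attached to a leader $\ell$, including $\ell$. Then $\sum_\ell w_\ell\lambda(\ell)^p\le L^p$, and distinct leaders satisfy $d(\ell,\ell')>8\max\{\lambda(\ell),\lambda(\ell')\}$.

Let $\nu(\ell)$ be a nearest other leader, at distance $\infty$ if there is none. Define
$$s_\ell=\min\{d(\ell,\nu(\ell))/2,\ \xi R(\ell)\},\quad U_\ell=\{u\in Y:d(u,\ell)<s_\ell\},\quad m_\ell=\min\Big\{1,\sum_{u\in U_\ell}y_u\Big\}.$$
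The sets $U_\ell$ are disjoint. At least $1-m_\ell$ of the assignment of $\ell$ goes outside $U_\ell$, so
$$(1-m_\ell)s_\ell^p\le\lambda(\ell)^p.\tag{4}$$

*Pairs.* Call $\ell$ *crowded* if $D:=d(\ell,\nu(\ell))\le2\xi R(\ell)$. In that case $s_\ell=D/2>4\lambda(\ell)$. For $\ell'=\nu(\ell)$, we have
$$\xi R(\ell')\ge D/2-\xi D\ge D/4>2\lambda(\ell'),$$
and so $2\lambda(\ell')<s_{\ell'}\le s_\ell$. By (4), both $m_\ell$ and $m_{\ell'}$ are at least $1/2$.

Scan the crowded leaders in nondecreasing order of $s_\ell$. Pair $\ell$ with $\nu(\ell)$ if neither is paired yet. After the turn of $\ell$, either $\ell$ or $\nu(\ell)$ belongs to a pair of diameter at most $2s_\ell$. Both members $\ell'$ of that pair satisfy
$$d(\ell,\ell')\le4s_\ell\quad\text{and}\quad s_{\ell'}\le s_\ell.\tag{5}$$

*Each group acts as one edge.* A *group* $I$ is a pair or an unpaired leader. Let $U_I=\bigcup_{\ell\in I}U_\ell$ and $N(I)=\bigcup_{u\in U_I}N(u)$. Let $\ell_0$ be the leader whose turn formed the pair, or the sole member of $I$. Then $U_I\subseteq B(\ell_0,3\xi R(\ell_0))$.

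For $c\in N(I)$, the Lipschitz property gives $R(\ell_0)\le2R(c)+3\xi R(\ell_0)$, so $R(\ell_0)\le3R(c)$. Every $u\in U_I$ therefore has
$$d(u,c)\le R(c)+6\xi R(\ell_0)\le(1+\epsilon)R(c).$$
So every point of $U_I$ reaches all of $N(I)$. By Lemma 9, $|N(I)|\le2$.

Extend $G$ to a multigraph $G'$. For each group $I$ and each $\ell\in I$ with $U_\ell\ne\emptyset$, add an edge $e_\ell$ with endpoints $N(I)$. This edge stands for a candidate nearest to $\ell$. That candidate lies in $U_\ell$ and is within $\lambda(\ell)$ of $\ell$.

*A linear objective.* For a vector $y'$ on $G'$, put
$$\Pi(y')=\sum_\ell w_\ell s_\ell^p\,(1-y'_{e_\ell}),$$
reading $y'_{e_\ell}=0$ when $U_\ell=\emptyset$. Starting from $y$, move mass $m_\ell$ from the edges of $U_\ell$ to $e_\ell$, for every $\ell$. By (4), now $\Pi\le L^p$.

In each pair, call a member $\ell$ with the larger value of $w_\ell s_\ell^p$ the *head*. Move mass $1-m_\ell$ from the other member's edge to the head's edge. This is possible because both masses are at least $1/2$, and it does not increase $\Pi$.

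Every move sends mass to an edge whose endpoints include those of the source edge. The resulting vector thus lies in $\mathcal P_k(G')$, on the face where all head edges have value 1. By Lemma 16, we can find in polynomial time an integral point of this face with $\Pi\le L^p$. Let $S$ consist of the candidates that its edges stand for. Then $|S|\le k$, and $S$ reaches all of $V$.

*The cost.* There are three cases for a leader $\ell$.

- If $e_\ell$ is chosen, then $d(\ell,S)\le\lambda(\ell)$.
- Otherwise, if $\ell$ is crowded, the head of the pair in (5) gives $d(\ell,S)\le5s_\ell$.
- Otherwise, Lemma 9 gives $d(\ell,S)\le6R(\ell)=6s_\ell/\xi$.

Route each point through its leader. Minkowski's inequality gives
$$\operatorname{cost}(S)\le8L+L+(6/\xi)\,\Pi^{1/p}\le(9+108/\epsilon)L.\qquad\square$$

### C.3 Proof of Theorem 8

*Proof.* By Lemma 9, every edge of $G$ has at most two endpoints. A feasible $O$ is an edge cover of $G$ with at most $k$ edges, so the linear program has value at most $\operatorname{cost}(O)^p$. Lemma 16 lets us solve it in polynomial time. Lemmas 10 and 9 give the guarantees. □

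## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Theorem 11

*Proof.* We reduce from deciding whether an $N$-vertex graph has a dominating set of size at most $\kappa$, where $1\le\kappa\le N$.

Replace each vertex by four points at mutual distance 1. Points of distinct vertices are at distance $\alpha$ if the vertices are adjacent, and $2\alpha$ otherwise. Add $4N-2\kappa$ outliers, so that $n=8N-2\kappa$. Each outlier is at distance $5N\alpha n^c$ from every other point. This defines a metric. Set $k=4N-\kappa$. Then $n/k=2$, and every non-outlier has $r_{n/k}=r_{2n/k}=1$.

Suppose a dominating set of size at most $\kappa$ exists. One point from each of its vertices, together with all outliers, is $\alpha$-fair and costs at most $4N\alpha$. A set $S$ as in the theorem must then contain every outlier, which leaves at most $\kappa$ other centers. Every non-outlier has a center at distance less than $2\alpha$. So the vertices of these other centers form a dominating set, and this can be verified. □

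### D.2 Proof of Theorem 12

*Proof.* Take an instance of Theorem 15 with $M$ edges, and put $m=\binom\kappa2$. We may assume that $\kappa\ge8$, that $M\ge m$, and that isolated vertices have been removed. Set
$$t=\lfloor(\kappa-1)/4\rfloor\ge\kappa/8,\qquad s=m-t\kappa\ge m/2,\qquad W=4tM+Nt+m.$$

*Construction.* For each vertex $u$ and $1\le i\le t$, create one point $a_{u,i}$. For each edge $e$, create a gadget consisting of:

- a hub $h_e$ holding $W$ points;
- a location $b_e$ holding $2t$ points;
- one point $x_{e,u,i}$ for each $u\in e$ and $1\le i\le t$.

Link $x_{e,u,i}$ to $h_e$ and to $b_e$ with length 1, and to $a_{u,i}$ with length $\alpha$. Add $s+1$ locations with no links. Use the shortest path metric, capped at $3c(\alpha+1)mW$.

Put $k=M+1$ and $q=W+2t+1$. Fill the unlinked locations, with at least one point each, so that $n=qk$. The choice of $W$ makes this possible. Each $x_{e,u,i}$ has $r_q=1$. The points at $h_e$, $b_e$ and $a_{u,i}$ have $r_q\ge2$, since their open balls of radius 2 hold fewer than $q$ points.

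*If there is a $\kappa$-clique.* Open the unlinked locations, the points $a_{u,i}$ for $u$ in the clique, and the hubs of all edges outside the clique. This uses $s+1+t\kappa+M-m=k$ centers. Each $x_{e,u,i}$ is served within $\alpha$, and every other point within $\alpha+1\le2\alpha$. So the solution is $\alpha$-fair, and
$$\mathrm{OPT}_\alpha^p\le(\alpha+1)^p(mW+4tM+Nt)\le2(\alpha+1)^pmW.$$
The algorithm would then return a $\beta$-fair $S$ with $\operatorname{cost}(S)^p\le c'mW$, where $c'=2c^p(\alpha+1)^p$. Both properties can be checked in polynomial time.

*Any such $S$ gives a dense subgraph.* The cost bound forces $S$ to open every unlinked location. If $\ell$ hubs are unopened, then $\ell\le c'm$, since each contributes at least $W$ to $\operatorname{cost}(S)^p$. At most
$$k-(s+1)-(M-\ell)=\ell-s$$
centers lie outside the hubs and the unlinked locations. So at least $s$ gadgets contain no center.

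Let $e$ be the edge of such a gadget. Outside the gadget, only $a_{u,i}$ and points $x_{e',u,i}$ can be at distance less than $\alpha+2$ from $x_{e,u,i}$. Hence $S$ contains a point with indices $(u,i)$ for every $u\in e$ and every $i$.

Let $U$ be the set of endpoints of these edges. Then $t|U|\le c'm$, so $|U|\le4c'\kappa$, while $U$ spans at least $m/2$ edges. Extend $U$ to $\kappa$ vertices if it is smaller, and take a random $\kappa$-subset if it is larger. This shows that some $\kappa$ vertices span at least $m/(64c'^2)$ edges. For large $N$, this excludes the second case of Theorem 15. The algorithm would therefore distinguish the two cases, contradicting ETH. □
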